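# Connectivity Sharing Services with Network Externality: From the Best Equilibrium to Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A WiFi sharing provider sells routers, together with a roaming service whose coverage comes from the routers sold. Wang, Duan and Zhang showed that bundling the two earns $1-c_1-c_2$, where $c_1,c_2$ are the unit costs, if users settle on the equilibrium that the provider prefers. We determine how much of this profit can be secured in every equilibrium and for every distribution of user mobility. The provider may offer any menu of lotteries over the device and the service, at prices that do not depend on the realized coverage. Under linear coverage, the optimal guarantee is exactly
$$\big(1-c_1-c_2-\delta\ln(1/\delta)\big)^+,\qquad \delta=\max\{1/e,\,c_2\}.$$
Without costs this equals $1-1/e$, whereas separate, bundled and hybrid pricing guarantee nothing. The optimum is approached by a ladder of options, of which only the top one is ever bought. We also find the exact guarantee of menus with $k$ options when $c_1\le 1/3$, and the exact guarantee under nonlinear coverage when $c_1=0$. Knowing the mobility distribution does not remove the loss. In that case, with linear coverage and $c_1=0$, separate pricing secures one fifth of the optimal best-equilibrium profit, and general menus cannot improve this fraction in the worst case.

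## 1 Introduction

Community WiFi providers such as FON build their networks from their customers' routers. A customer uses his own router at home and other customers' routers when he travels. The roaming service is therefore valuable only if many people buy the device, and a frequent traveler has little reason to be among the first.

Wang, Duan and Zhang [1] compare separate, bundled and hybrid pricing in this market. Their optimal bundle has price $1$, which is every user's entire benefit under full coverage. Full adoption is then an equilibrium, whatever the distribution of mobility. Zero adoption is an equilibrium too, and a user who travels at all refuses the bundle if he expects any gap in coverage. The analysis in [1] selects the equilibrium that is best for the provider. This leads to our first question: how much of the bundled profit can any pricing scheme secure in all equilibria and for all mobility distributions?

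A provider who knows the distribution can do more. For example, under uniform mobility any bundle price below $3/4$ leads to full adoption [1, Appendix B]. This leads to our second question: can such knowledge, combined with a richer menu, make the loss from miscoordination negligible?

Our main contributions are as follows. Coverage is linear unless stated otherwise, and optimal guarantees are suprema.

- *Exact profit guarantee for unknown mobility:* In Section 3, we construct ladder pricing, which has a unique equilibrium for every distribution. We prove a matching bound for all menus and all costs. The bound holds even if mobility is known to be uniform on some interval. Without costs, the optimal guarantee is $1-1/e$, against at most $1/2$ for personalized bundle prices and $0$ for the schemes of [1].

- *Exact value of menu size:* For $c_1\le1/3$, we show that ladders are also optimal among menus with $k\ge2$ options. Without costs, $k$ options guarantee exactly $1-(1-1/k)^{k-1}$.

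- *Limits for known mobility:* In Section 4, we show that without costs the worst-case guarantee of posted prices is exactly $1/2$, and that of general menus is below $0.756$. With a free device and an arbitrary service cost, the worst-case fraction of the best-equilibrium profit is exactly $1/5$. With both costs it can be zero.

- *Nonlinear coverage:* In Section 5, we solve the unknown-mobility problem for every continuous, strictly increasing coverage function when $c_1=0$.

We now discuss related work. The start-up problem of a communication service goes back to Rohlfs [2], and Afrasiabi and Guérin [3] study pricing and adoption for user-provided connectivity. Payments that depend on realized participation can remove the problem [4], [5]. As in [1], we consider prices that are set once and do not depend on participation.

Eliminating bad equilibria step by step is the divide-and-conquer idea of Segal [6] and Winter [7]; see also [8]. Segal also uses menu entries that are not taken in equilibrium. The closest work we know is by Halac, Lipnowski and Rappoport [9], who maximize worst-equilibrium revenue from a single network good, using dispersed personalized prices and a known type distribution. Our construction relies on a feature of [1] that a single good lacks: the device creates the externality, the service consumes it, and the two can be sold in any proportion.

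The comparison of worst-equilibrium profit with a best-equilibrium benchmark follows [10], [11], which study goods with free riding. The constant $1/e$ also appears in minimax-regret pricing of one private good [12]. For a user who is never at home, our limiting zero-cost ladder is the logarithmic lottery of [12], with coverage in the role of the buyer's value. Our contribution is to attach device probabilities that make all types move up together, and to prove that no other menu does better.

## 2 System Model

We use the connectivity sharing model of [1]. There is a unit mass of users. A user's mobility $\alpha\in[0,1]$ is the fraction of time he spends away from home, and it has distribution $F$. If a fraction $D$ of users own the device, the coverage is $q=Q(D)$. The function $Q$ is continuous and strictly increasing, with $Q(0)=0$ and $Q(1)=1$. Unless stated otherwise, $Q(D)=D$.

A user values the device at $1-\alpha$ and the service at $\alpha q$. The unit costs of the device and the service are $c_1,c_2\in[0,1]$. We write $v^+=\max\{v,0\}$.

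An *option* $(x,y,p)$ gives the device with probability $x$ and the service with probability $y$, at price $p$. Its utility is
$$u=(1-\alpha)x+\alpha qy-p. \tag{1}$$
A *menu* $M$ is a compact subset of $[0,1]^2\times\mathbb R$ containing the null option $(0,0,0)$. Its size is the number of other options.

Menus include the following schemes.

- *Posted pricing* offers some of $(1,0,p_1)$, $(0,1,p_2)$ and $(1,1,p_{12})$. Separate pricing has $p_{12}=p_1+p_2$, bundled pricing offers only the last option, and hybrid pricing offers the first and the last.
- *Personalized pricing* divides users into finitely many groups, independently of $\alpha$, and gives each group its own menu. This is equivalent to one menu whose options are the weighted averages of one option from each group.

In Stage I, the provider announces $M$. In Stage II, users choose options. A *profile* is a joint distribution of mobility and option whose first marginal is $F$. It is a *best response* to $q$ if it maximizes $\mathbb E[u]$, that is, if almost every user maximizes (1). It is an *equilibrium* if it is a best response to $q=Q(\mathbb E[x])$. Its profit is $\mathbb E[p-c_1x-c_2y]$.

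Let $\underline\Pi(M,F)$ and $\overline\Pi(M,F)$ be the infimum and supremum of profit over equilibria. The *guarantee* of a menu is
$$G(M)=\inf_F\underline\Pi(M,F).$$

Device demand under a general menu need not increase with coverage. The next lemma finds low equilibria without such monotonicity.

**Lemma 2.1.** *For any $Q$, let $\sigma$ be a best response to $q_0\in[0,1]$ with $Q(\mathbb E_\sigma[x])\le q_0$. Then some equilibrium has coverage at most $q_0$ and satisfies $\mathbb E[\alpha y]\le\mathbb E_\sigma[\alpha y]$. In particular, taking $q_0=1$ shows that an equilibrium exists.*

**Proof:** Profiles form a convex, weakly compact set. For $q\in[0,q_0]$, let $B(q)$ consist of the best responses to $q$ with $\mathbb E[\alpha y]\le\mathbb E_\sigma[\alpha y]$. If $\sigma'$ is a best response to $q<q_0$, adding the two optimality inequalities gives
$$(q_0-q)\big(\mathbb E_\sigma[\alpha y]-\mathbb E_{\sigma'}[\alpha y]\big)\ge0.$$
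Hence each $B(q)$ is nonempty. It is also convex, and $B$ has a closed graph.

Consider the set of $q$ at which some member of $B(q)$ has $Q(\mathbb E[x])\ge q$, and the set at which some member has $Q(\mathbb E[x])\le q$. These sets are closed, cover $[0,q_0]$, and contain $0$ and $q_0$ respectively. They therefore intersect. At a common point, a mixture of the two members is the required equilibrium. ∎

## 3 Optimal Pricing for Unknown User Mobility

If the provider could select the equilibrium, the best profit available for all $F$ would be $(1-c_1-c_2)^+$. The bundle at price $1$, or the null menu, attains it. When all users have $\alpha=1$, total surplus is no larger. We now measure what is lost when the provider cannot select the equilibrium.

### 3.1 Posted and Personalized Pricing

**Proposition 3.1.** *Every posted pricing has $G(M)\le0$. Selling only the bundle at personalized prices has $G(M)\le1/2$.*

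**Proof:** Suppose that a posted option contains the device and has a nonpositive price. Then a population with $\alpha=0$ pays at most zero. If there is no such option, a population with $\alpha=1$ has an equilibrium with zero coverage, in which it pays at most zero.

For the second claim, let all users have $\alpha=1$, and let $H(q)$ be the fraction whose price is below $q$. Let $q^*$ be the least $q\in[0,1]$ with $H(q)\le q$. Then $H(q)>q$ on $[0,q^*)$ and $H(q^*)=q^*$. It is an equilibrium for exactly the users with prices below $q^*$ to buy. The revenue is at most $\int_0^{q^*}(q^*-H(q))\,dq\le1/2$. ∎

### 3.2 Ladder Pricing

At coverage $q$, an extra device probability $\Delta$ together with an extra service probability $\Delta/q$ is worth
$$(1-\alpha)\Delta+\alpha q\cdot\Delta/q=\Delta$$
to every user. The provider can therefore price this increment without knowing $F$.

Fix $0<x_1<\dots<x_k=1$ and a small $\eta>0$. The *ladder* consists of the null option and the rungs $(x_j,y_j,p_j)$ defined by
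$$y_1=0,\qquad y_{j+1}=y_j+\frac{x_{j+1}-x_j}{Q(x_j)},\qquad p_j=(1-\eta)x_j-x_1. \tag{2}$$
The ladder is feasible if $y_k\le1$. Its first rung is a device lottery that carries an arbitrarily small subsidy. Since $1-y_j\ge y_k-y_j\ge1-x_j$, no rung requires giving the service without the device.

**Proposition 3.2.** *For every $Q$ and $F$, a feasible ladder has a unique equilibrium. All users take the top rung, and the profit is $1-c_1-c_2y_k-x_1-\eta$.*

**Proof:** The first rung has utility $(1-\alpha+\eta)x_1>0$. Nobody takes the null option, so $D\ge x_1$. Moving from rung $i$ to rung $i+1$ changes utility by
$$(x_{i+1}-x_i)\Big(\eta+\alpha\Big(\frac{q}{Q(x_i)}-1\Big)\Big).$$
If $D\ge x_j$, this is positive for all $i\le j$ and all $\alpha$. Every user then takes rung $j+1$ or higher, so $D\ge x_{j+1}$. By induction $D=1$. At that coverage, the top rung is every user's unique best option. ∎

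The same induction shows that best-response dynamics reach the equilibrium within $k$ rounds from any initial expectation.

Under linear coverage, choose $s\in(0,1]$ and set $x_j=(1+\frac{s}{k-1})^{j-k}$. Then $y_k=s$, and the guarantee is
$$1-c_1-c_2s-\Big(1+\frac{s}{k-1}\Big)^{-(k-1)}-\eta. \tag{3}$$
For example, take $k=2$ and $s=1$, and ignore $\eta$. The provider offers a free one-in-two chance of a router, or the bundle at price $1/2$. The free offer ensures that coverage is at least $1/2$, and so everybody buys the bundle.

Letting $k\to\infty$ and $\eta\to0$ in (3), or using the null menu, the provider can approach
$$V=\Big(\max_{0\le s\le1}\{1-c_1-c_2s-e^{-s}\}\Big)^+=\Big(1-c_1-c_2-\delta\ln\frac1\delta\Big)^+, \tag{4}$$
where $\delta=\max\{1/e,c_2\}$. The limiting rungs are $(x,\ln(x/\delta),x-\delta)$ for $\delta\le x\le1$.

### 3.3 Optimality of Ladder Pricing and Pricing Comparison

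Our main result is that no menu improves on (4).

**Theorem 3.1.** *For all $c_1,c_2\in[0,1]$, we have $\sup_MG(M)=V$. Moreover, for every menu and every $\varepsilon\in(0,1)$, there is $t\in[1/e,1]$ such that, when mobility is uniform on $[(1-\varepsilon)t,t]$, some equilibrium has profit at most $V+3\varepsilon$.*

Appendix A contains the proof. For intuition, let $b=\alpha q$ be a user's value for the service. To rule out a low equilibrium, the menu must induce this user to take a device probability above $q=b/\alpha$. Less mobile users value that device probability more. A user with mobility $t$ therefore keeps a rent of at least $\int_t^1(b/\alpha)\,d\alpha=b\ln(1/t)$. At full coverage this is $t\ln(1/t)$, which peaks at $1/e$. The proof must also handle menus that aim for partial coverage, at a level that varies with the population.

The theorem separates two cost regimes. If $c_2\le1/e$, an active provider sells everybody the full bundle, as in [1], but at a price close to $1-1/e$. If $c_2>1/e$, the top rung includes the service only with probability $\ln(1/c_2)$. The device cost determines whether the provider operates, and does not otherwise affect the ladder.

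Ladders remain optimal when the menu size is limited.

**Theorem 3.2.** *Let $k\ge2$, $c_1\le1/3$ and $b=\max\{c_2,(1-1/k)^k\}$. The optimal guarantee among menus of size at most $k$ is*
$$\big(1-c_1-c_2-k(b^{1-1/k}-b)\big)^+.$$
*Without costs, this is $1-(1-1/k)^{k-1}$.*

Appendix B contains the proof. The following table compares the guarantees without costs.

| Scheme | Guarantee |
|---|---|
| Separate, bundled or hybrid pricing | $0$ |
| Personalized bundle prices | at most $1/2$ |
| Best menu of size $2$ | $1/2$ |
| Best menu of size $3$ | $5/9$ |
| Best menu of size $10$ | $0.612\ldots$ |
| Best menu of any size | $1-1/e=0.632\ldots$ |

## 4 Pricing for Known User Mobility

We now allow the menu to depend on $F$, and still evaluate it in its worst equilibrium.

### 4.1 Pricing Comparison without Costs

When $c_1=c_2=0$, the optimal best-equilibrium profit is $1$ for every $F$. Let $R=\max_{t\ge0}t\Pr(\alpha\ge t)$.

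**Proposition 4.1.** *Without costs, bundled pricing secures any profit below $1-R$ in every equilibrium, and separate pricing secures any profit below $R$.*

**Proof:** Let $p_{12}<1-R$, and suppose that a mass $z>0$ of users does not buy. Each of them has $\alpha z\ge1-p_{12}$. Hence $z\le Rz/(1-p_{12})<z$, a contradiction.

For separate pricing, let $t$ attain $R$, and set $p_1=-\eta$ and $p_2=t-\eta$. Everybody takes the device, and all users with $\alpha\ge t$ subscribe. The profit is at least $R-2\eta$. ∎

The two bounds sum to one, so the better scheme secures one half. Posted prices cannot improve on this, and general menus also lose a constant.

**Theorem 4.1.** *Without costs,*
$$\inf_F\sup_{M\text{ posted}}\underline\Pi(M,F)=\frac12,\qquad 1-\frac1e\le\inf_F\sup_M\underline\Pi(M,F)<0.756.$$

Appendix C contains the proof. In the worst case, one fixed ladder with three rungs thus does better than posted prices tailored to $F$. We have not determined the exact value of the second constant.

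### 4.2 Pricing Comparison with Costs

When the service cost may vary, the worst case over all menus can be found exactly.

**Theorem 4.2.**

*(i) If $c_1=0$ and $c_2<1$, then for every $F$,*
$$\sup_{M\text{ separate}}\underline\Pi(M,F)\ge\frac15\sup_M\overline\Pi(M,F).$$

*(ii) For every $\rho>1/5$, there are $F$ and $c_2<1$, with $c_1=0$, for which $\sup_M\underline\Pi(M,F)$ is less than $\rho$ times the best-equilibrium profit of hybrid pricing.*

*(iii) There are positive costs and a uniform distribution on an interval for which bundled pricing has a profitable equilibrium, but every menu has an equilibrium with profit at most zero.*

Appendix D contains the proof. The examples in (ii) and (iii) have thin margins, with $c_2$ close to $1$. Parts (i) and (ii) show that, for a free device, separate pricing already has the best possible worst-case ratio among all menus.

## 5 Generalization to Nonlinear Coverage

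Overlapping hotspots motivate the coverage function $Q(D)=D^\gamma$ in [1], where pricing for $\gamma<1$ is compared numerically. For a free device, we can solve the unknown-mobility problem for every $Q$.

Let $S(d)=\int_d^1dx/Q(x)$. Since $Q<1$ on $[0,1)$, there is a unique $d_0\in(0,1)$ with $S(d_0)=1$.

**Theorem 5.1.** *Let $c_1=0$ and $d=\max\{d_0,Q^{-1}(c_2)\}$. Then*
$$\sup_MG(M)=1-d-c_2S(d).$$
*In particular, for $Q(D)=D^\gamma$ with $0<\gamma<1$ and no costs, the optimal guarantee is $1-\gamma^{1/(1-\gamma)}$.*

Appendix E contains the proof. For example, $\gamma=1/2$ gives $3/4$. When the first routers add more coverage, a smaller free lottery is enough to start the ladder.

## 6 Conclusions

We have determined how far the bundled profit of [1] survives when it must be earned in every equilibrium and for every mobility distribution. Under linear coverage, the profit falls by $\delta\ln(1/\delta)$, or to zero if it was smaller than that, and ladder pricing approaches this limit. Knowledge of the distribution leaves a constant worst-case loss, and with costs the entire profit can disappear. It remains open to find the second constant in Theorem 4.1, and the optimal guarantees in Theorems 3.2 and 5.1 for larger device costs.

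## Appendix A: Proof of Theorem 3.1

Section 3.2 shows that $\sup_MG(M)\ge V$. For the converse, fix $M$ and $\varepsilon$. We use a first-contact argument, as in comparison proofs for differential inequalities.

Write $\alpha=t\xi$, where $\xi$ is uniform on $[1-\varepsilon,1]$, and call the resulting distribution $F_t$. We regard a profile as a joint distribution of $\xi$ and an option, so that the set of profiles does not depend on $t$. Define
$$U(t,b)=\max_\sigma\mathbb E_\sigma[x-p-t\xi x+b\xi y].$$
This function is continuous and nonnegative. Its maximizers at $b=tq$ are the best responses to $q$ under $F_t$.

Let $\ell(t)=\ln(1/t)$. On $T=\{(t,b):\delta\le t\le1,\ 0\le b\le t\}$, put
$$W(t,b)=U(t,b)-b\,\ell(t)+\varepsilon(2-t).$$
We claim that, for some $t\in[\delta,1]$, there is an equilibrium under $F_t$ whose coverage $q$ satisfies
$$W(t,tq)\ge0,\qquad (tq-c_2)\,\mathbb E[\xi y]\le(tq-c_2)^+\ell(t). \tag{5}$$

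*Case 1: $W>0$ throughout $T$.* Take $t=\delta$ and any equilibrium. If $\delta=1/e$, then $\mathbb E[\xi y]\le1=\ell(t)$. Otherwise $\delta=c_2$, so $tq\le c_2$. In both cases (5) holds.

*Case 2: $W\le0$ somewhere in $T$.* Choose such a point $(t,b)$ with $t$ maximal. Since $W(1,\cdot)\ge\varepsilon$, we have $t<1$. By maximality and continuity, $W(t',b')\ge0$ at all points of $T$ with $t'\ge t$. Hence $W(t,b)=0$. Also $b>0$, because $W(t,0)>0$.

For each $\theta\in[0,1]$, a small step from $(t,b)$ in direction $(\theta,-(1-\theta))$ stays in this part of $T$. The directional derivative of $W$ is therefore nonnegative.

Let $B$ be the set of maximizers defining $U(t,b)$. The directional derivative of a maximum over a compact family of affine functions is the largest directional derivative among the maximizers (Danskin's theorem [13]). Thus, for all $\theta\in[0,1]$,
$$\min_{\sigma\in B}\big\{\theta\,\mathbb E_\sigma[\xi x]+(1-\theta)\,\mathbb E_\sigma[\xi y]\big\}\le\theta\Big(\frac bt-\varepsilon\Big)+(1-\theta)\ell(t). \tag{6}$$

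The pairs $(\mathbb E_\sigma[\xi x],\mathbb E_\sigma[\xi y])$ with $\sigma\in B$ form a compact convex set. This set meets the quadrant $(-\infty,b/t-\varepsilon]\times(-\infty,\ell(t)]$, since otherwise a strictly separating line would contradict (6). So some best response $\sigma$ to $q_0=b/t$ has
$$\mathbb E_\sigma[x]\le\mathbb E_\sigma[\xi x]+\varepsilon\le q_0,\qquad \mathbb E_\sigma[\xi y]\le\ell(t).$$
Lemma 2.1 gives an equilibrium with $\mathbb E[\xi y]\le\ell(t)$. Since $W(t,\cdot)\ge0$ on $[0,t]$, this proves (5).

It remains to bound the profit $\Pi$ of an equilibrium satisfying (5). We have $\mathbb E[x]=q$, $\mathbb E[\xi x]\ge q-\varepsilon$ and $\mathbb E[y]\ge\mathbb E[\xi y]$. Therefore
$$\begin{aligned}
\Pi&=(1-c_1)q-t\,\mathbb E[\xi x]+tq\,\mathbb E[\xi y]-c_2\mathbb E[y]-U(t,tq)\\
&\le(1-c_1-t)q+(tq-c_2)^+\ell(t)-tq\,\ell(t)+3\varepsilon\\
&=(1-c_1-t)q-\min\{tq,c_2\}\,\ell(t)+3\varepsilon\\
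&\le q\big(1-c_1-t-c_2\ell(t)\big)+3\varepsilon.
\end{aligned}$$
The last step uses $t\ge c_2$ and $q\le1$. Taking $s=\ell(t)\in[0,1]$ in (4) gives $\Pi\le V+3\varepsilon$. ∎

## Appendix B: Proof of Theorem 3.2

The following lemma holds for any $Q$ and is used again in Appendix E.

**Lemma B.1.** *Fix $M$ and $b\in(0,1]$ with $b\ge c_2$. Let $x(\alpha)$ be the least device probability among the options that maximize $(1-\alpha)x+by-p$. At least one of the following holds.*

*(a) For some $D$ with $Q(D)\le b$, we have $G(M)\le(Q(D)-c_2)^+-c_1D$.*

*(b) For some $t\in[b,1)$, we have $Q(x(\alpha))>b/\alpha$ on $(t,1]$ and, with $D=Q^{-1}(b/t)$,*
$$G(M)\le(1-c_1-t)D+b-c_2-\int_t^1x(\alpha)\,d\alpha. \tag{7}$$

**Proof:** The maximizers are the best options of type $\alpha$ at coverage $b/\alpha$, and they have a closed graph. The set of $\alpha\in[b,1]$ with $Q(x(\alpha))\le b/\alpha$ is therefore closed. It contains $b$. Let $t$ be its largest element.

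If $t=1$, Lemma 2.1 gives the population with $\alpha=1$ an equilibrium with coverage at most $b$. Profit is at most total surplus, which gives (a).

Suppose $t<1$. A limit of maximizers as $\alpha\downarrow t$ is a maximizer at $t$ with $Q(x)\ge b/t$. Mixing it with a maximizer that attains $x(t)$ gives the population with $\alpha=t$ an equilibrium with coverage $b/t$.

The maximum value $v(\alpha)$ is convex and Lipschitz, with derivative $-x(\alpha)$ almost everywhere. Since $v(1)\ge0$, we have $v(t)\ge\int_t^1x(\alpha)\,d\alpha$. The equilibrium profit is $(1-c_1-t)D+(b-c_2)\mathbb E[y]-v(t)$, which gives (7). ∎

Now let $M$ have size at most $k$, and take $b$ as in the theorem. Define
$$L(D)=(1-c_1)D-c_2-kb\big((D/b)^{1/k}-1\big).$$
In case (a), the bound is convex in $D\in[0,b]$, so $G(M)\le\max\{0,L(b)\}$.

In case (b), $x(\alpha)$ is positive and nonincreasing on $(t,1]$, and takes at most $k$ values. Choose $t=t_0\le t_1\le\dots\le t_k=1$ so that it is constant on each $(t_{i-1},t_i)$. On that interval it is at least $b/t_{i-1}$. By the inequality of arithmetic and geometric means,
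$$\int_t^1x(\alpha)\,d\alpha\ge b\sum_{i=1}^k\Big(\frac{t_i}{t_{i-1}}-1\Big)\ge kb\,(t^{-1/k}-1).$$
Since $D=b/t$, (7) gives $G(M)\le L(D)$. The function $L$ is convex on $[b,1]$, so in both cases
$$G(M)\le\max\{0,L(b),L(1)\}.$$

The term $L(b)$ can be dropped. If $b=c_2$, then $L(b)=-c_1c_2\le0$. Otherwise $b=(1-1/k)^k$. Put $C=(1+\frac1{k-1})^{k-1}$. The binomial theorem gives $C\ge2+\frac{k-2}{2(k-1)}\ge\frac52-\frac1k$. Since $c_1\le1/3$,
$$C\,\big(L(1)-L(b)\big)=(1-c_1)\Big(C-1+\frac1k\Big)-1\ge0.$$
Hence $G(M)\le L(1)^+$, which is the stated value.

Conversely, suppose $L(1)>0$. Then $b<1$, and $s=(k-1)(b^{-1/k}-1)$ lies in $(0,1]$. Substituting it in (3) gives $L(1)-\eta$. If $L(1)\le0$, the null menu is optimal. ∎

## Appendix C: Proof of Theorem 4.1

The lower bounds follow from Proposition 4.1 and Theorem 3.1.

*Posted pricing.* Let $\Pr(\alpha\ge t)=1/(2t)$ for $t\in[1/2,1]$. Then $R=1/2$, and half of the users have $\alpha=1$. An option that is not offered has price $+\infty$. In each of three cases, we find an equilibrium with revenue at most $1/2$.

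First, suppose $p_{12}\le1/2$. No option is worth more than the bundle, so nobody pays more than $1/2$.

Second, suppose $p_{12}>1/2$ and $p_1<0$, and take any equilibrium. If the bundle has no buyers, only service buyers can pay a positive price. They have $\alpha\ge p_2$, so revenue is at most $R$. If the bundle has buyers, they have $\alpha q\ge p_{12}-p_1>p_{12}$. A service-only buyer has $1-\alpha\le p_{12}-p_2$, while a bundle buyer satisfies the reverse inequality. So a service-only buyer pays at most $p_{12}$ and also has $\alpha>p_{12}$. Revenue is again at most $R$.

Third, suppose $p_{12}>1/2$ and $p_1\ge0$. At coverage $1/2$, users with $\alpha=1$ have a best option without the device. Lemma 2.1 gives an equilibrium with $q\le1/2$. There, each single product is worth at most $1/2$ to every user, so it suffices to show that the bundle has no buyers.

If a positive mass buys it, then $q>0$, and each bundle buyer has
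$$\alpha\le t:=\frac{1-p_{12}}{1-q}<\frac1{2(1-q)}\le1.$$
Device-only buyers have $\alpha q\le p_{12}-p_1$, so they are no more mobile than bundle buyers. Thus $q\le\Pr(\alpha\le t)<q$, a contradiction.

*General menus.* Put mass $m=3/5$ at $\alpha=1$ and mass $1-m$ at $\alpha=0$. Given $M$, define
$$r=\max_M(x-p),\qquad g=1-m+mr,\qquad v(q)=\max_M(qy-p).$$
A user with $\alpha=0$ pays at most $1-r=(1-g)/m$.

Let $q^*\in[1-m,1]$ be the least coverage $q$ at which type $1$ has a best option with $1-m+mx\le q$. Lemma 2.1 gives an equilibrium with coverage at most $q^*$. Since $q-v(q)$ is nondecreasing, type $1$ pays at most $q^*-v(q^*)$ in that equilibrium.

For $q<q^*$, every best option of type $1$ has $mp\ge m(x-r)>q-g$. Almost everywhere, $(v(q)/q)'=p/q^2$ for such an option. Since $v\ge0$,
$$m\,v(q^*)\ge q^*\int_{mq^*}^{q^*}\frac{q-g}{q^2}\,dq=q^*\ln\frac1m-\frac{g(1-m)}m.$$
The equilibrium revenue is therefore at most
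$$\frac{(1-m)(1-g)}m+m\big(q^*-v(q^*)\big)\le\frac{1-m}m+q^*(m+\ln m)\le\frac23+\frac35+\ln\frac35<0.756.\qquad∎$$

## Appendix D: Proof of Theorem 4.2

Write $a=1-\alpha$ and $A=\max_{t\ge0}t\Pr(a\ge t)$. We use the following single-good result [14], [15]. If a buyer with value $a$ chooses optimally among lotteries for one good and receives nonnegative utility, then his expected payment is at most $A$.

Fix a coverage $q$, and let $z=x-qy\in[-1,1]$ and $\pi=p-qy$. Then (1) becomes $u=az-\pi$. Let $\varphi(a)\ge0$ be the maximal utility. It is convex and $1$-Lipschitz, and its derivative equals the chosen $z$ almost everywhere. We claim that every best response satisfies
$$\mathbb E[\pi]\le A. \tag{8}$$

Let $a_0$ minimize $\varphi$ on $[0,1]$. A user who chooses $z<0$ has $a\le a_0$ and $\pi\le-\varphi(a_0)$. Delete all options with $z<0$, and add $(z,\pi)=(0,-\varphi(a_0))$. The new option is optimal for these users, because any remaining option gives them at most what it gives type $a_0$. The other users' choices remain optimal. The result is a single-good menu with no smaller expected payment, which proves (8).

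*Part (i).* By (8), any equilibrium has profit
$$\mathbb E[\pi]+(q-c_2)\mathbb E[y]\le A+1-c_2. \tag{9}$$
Let $P$ be the supremum of $\underline\Pi(M,F)$ over separate pricing. Setting the service price above $1$ shows that $P\ge A$.

At least half of the users have $\alpha\le(1+c_2)/2$, or at least half have $\alpha\ge(1+c_2)/2$. In the first case, $A\ge(1-c_2)/4$. In the second case, the prices $p_1=-\eta$ and $p_2=(1+c_2)/2-\eta$ secure at least $(1-c_2)/4-2\eta$. Thus $P\ge(1-c_2)/4$ in both cases, and (9) is at most $5P$.

*Parts (ii) and (iii).* Let $\varepsilon$ be small and $c_2=1-\kappa\varepsilon$. A mass $w$ of users has $a=1$. The others, whom we call travelers, have $a$ uniform on $[0,\varepsilon]$. The parameters are as follows.

- For (ii), take $\kappa=1$, $c_1=0$ and $w=\varepsilon/4$. Hybrid pricing with $p_1=p_{12}=1$ has an equilibrium in which travelers buy the bundle and the others buy the device. Its profit is $(5/4-o(1))\varepsilon$.
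- For (iii), take $\kappa=3/2$, $c_1=\varepsilon$ and $w=0$. The bundle at price $1$ has an equilibrium with profit $\varepsilon/2$.

Fix any menu. All error terms below are uniform over menus.

Suppose first that some equilibrium has $q\le c_2$. In (ii), its profit is at most $A\le\varepsilon/4+\varepsilon w$ by (8). In (iii), neither product is worth more than its cost to any user, so its profit is at most zero. These bounds suffice.

Now suppose that all equilibria have $q>c_2$. Fix one, and assume that its profit is positive, since otherwise we are done. Total surplus is at most $w+\varepsilon+\kappa\varepsilon\le3\varepsilon$, so $\mathbb E[\varphi]\le3\varepsilon$. The Lipschitz property then gives $\varphi(0)\le5\varepsilon$.

Put $h=\varepsilon^{1/4}$ and $q_0=1-h^2<c_2$. By Lemma 2.1, a best response to $q_0$ has $\mathbb E[1-x]<h^2$. Users with $a\le h\varepsilon$ have mass at least $h/2$. One of them therefore has a best option $(x^\circ,y^\circ,p^\circ)$ at $q_0$ with $x^\circ\ge1-2h$. His utility is nonnegative, so $p^\circ\le h\varepsilon+q_0y^\circ$.

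This option is also available at the equilibrium coverage $q$. Hence, for all $a\in[0,1]$,
$$\varphi(a)\ge a(1-2h)-h\varepsilon+\big((1-a)q-q_0\big)y^\circ. \tag{10}$$
For $a\le\varepsilon$, we have $(1-a)q-q_0\ge h^2-3\varepsilon\ge h^2/2$. Applying (10) at $a=0$, $a=1$ and $a=\varepsilon$, in that order, gives
$$y^\circ\le12h^2,\qquad\varphi(1)\ge1-O(h),\qquad\varphi(\varepsilon)\ge(1-3h)\varepsilon.$$
In particular, users with $a=1$ contribute at most $O(h\varepsilon)$ to the profit.

Let $\mathbb E_{\rm tr}$ denote the average over travelers. Integration by parts gives $\mathbb E_{\rm tr}[\varphi]=\varphi(\varepsilon)-\mathbb E_{\rm tr}[az]$. We also have
$$p-c_2y=az-\varphi(a)+(q-c_2)y,\qquad(q-c_2)y\le\kappa\varepsilon qy\le\kappa\varepsilon(1-z^+).$$
Combining these facts,
$$\begin{aligned}
\mathbb E_{\rm tr}[p-c_2y]&\le\mathbb E_{\rm tr}\big[2az+\kappa\varepsilon(1-z^+)\big]-(1-3h)\varepsilon\\
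&\le(\kappa-1+3h)\varepsilon+\mathbb E_{\rm tr}\big[(2a-\kappa\varepsilon)^+\big]\\
&=\big(\kappa^2/4+3h\big)\varepsilon.
\end{aligned}$$

In (ii), the profit is thus at most $(1/4+O(h))\varepsilon$. The ratio of this bound to $(5/4-o(1))\varepsilon$ tends to $1/5$.

In (iii), the device cost is $\varepsilon q>\varepsilon c_2$, so the profit is at most $(9/16+3h-c_2)\varepsilon$. This is negative for small $\varepsilon$, which contradicts the assumption of positive profit. ∎

## Appendix E: Proof of Theorem 5.1

If $d=1$, the stated value is zero and the null menu attains it. Otherwise, take $x_1\in(d,1)$, so that $S(x_1)<1$. As the rungs in (2) become dense, $y_k\to S(x_1)$, and the ladder is eventually feasible. Proposition 3.2, with $x_1\downarrow d$ and $\eta\downarrow0$, gives the lower bound.

For the upper bound, apply Lemma B.1 with $b=Q(d)\ge c_2$. In case (b), exchanging the order of integration gives
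$$G(M)\le b-c_2+\int_t^1\big(D-Q^{-1}(b/\alpha)\big)\,d\alpha=b-c_2+\int_d^D\Big(1-\frac b{Q(x)}\Big)dx.$$
In case (a), $G(M)\le b-c_2$. The last integrand is nonnegative on $[d,1]$, so in both cases
$$G(M)\le b-c_2+1-d-bS(d)=1-d-c_2S(d)+(b-c_2)\big(1-S(d)\big).$$
The final term vanishes, because either $b=c_2$ or $S(d)=1$.

For $Q(D)=D^\gamma$, the equation $S(d_0)=1$ reads $1-d_0^{1-\gamma}=1-\gamma$, so $d_0=\gamma^{1/(1-\gamma)}$. ∎

## References

[1] X. Wang, L. Duan, and J. Zhang, "Mobile social services with network externality: From separate pricing to bundled pricing," arXiv:1803.07496, 2018.

[2] J. Rohlfs, "A theory of interdependent demand for a communications service," *Bell Journal of Economics and Management Science*, vol. 5, 1974.

[3] M. H. Afrasiabi and R. Guérin, "Pricing strategies for user-provided connectivity services," in *Proceedings of IEEE INFOCOM*, 2012.

[4] P. H. Dybvig and C. S. Spatt, "Adoption externalities as public goods," *Journal of Public Economics*, vol. 20, 1983.

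[5] E. G. Weyl, "A price theory of multi-sided platforms," *American Economic Review*, vol. 100, 2010.

[6] I. Segal, "Coordination and discrimination in contracting with externalities: Divide and conquer?" *Journal of Economic Theory*, vol. 113, 2003.

[7] E. Winter, "Incentives and discrimination," *American Economic Review*, vol. 94, 2004.

[8] L. T. Chan, "Weight-ranked divide-and-conquer contracts," *Theoretical Economics*, vol. 20, 2025.

[9] M. Halac, E. Lipnowski, and D. Rappoport, "Pricing for coordination," working paper.

[10] M. Feldman, D. Kempe, B. Lucier, and R. Paes Leme, "Pricing public goods for private sale," in *Proceedings of ACM EC*, 2013.

[11] A. Eden, T. Ezra, and M. Feldman, "Pricing social goods," arXiv:1706.10009, 2017.

[12] D. Bergemann and K. H. Schlag, "Pricing without priors," *Journal of the European Economic Association*, vol. 6, 2008.

[13] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.

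[14] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[15] J. Riley and R. Zeckhauser, "Optimal selling strategies: When to haggle, when to hold firm," *Quarterly Journal of Economics*, vol. 98, 1983.
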